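# On the Uniqueness of Feature Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks to what extent a classification problem determines its feature decomposition. If two decompositions both support an accurate Naive Bayesian combination, does their common refinement support one as well? In general it does not. For independent input attributes, however, the failure is confined to a bounded number of subsets. We prove that all but $K$ subsets of a decomposition $Z$ can be split along any other decomposition $Z'$, with resulting error at most $\varepsilon(Z)+2\varepsilon(Z')+O(K^{-1/45})$. The bound does not depend on the number of attributes, their domains or the sizes of the subsets, and no margin is assumed. Neither coefficient can be lowered, the remainder cannot decay faster than $1/K$, and independence cannot be dropped. For a two-class decomposable concept with no influential subset, we further show that the accurate decompositions are the light cuts of a single weighted hypergraph.

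## 1 Introduction and Motivation

In the Feature Decomposition Approach of Maimon and Rokach [9], the input attributes are divided into mutually exclusive subsets. Each subset receives its own oblivious decision tree, and the trees are joined by Naive Bayesian combination. One advantage claimed for the approach is that the subsets tell the researcher which attributes are related. The same paper remarks that the optimal decomposition need not be unique. If two accurate decompositions group the attributes differently, it is not clear what either of them tells us.

This difficulty would disappear if their common refinement were also accurate, since every grouping on which they disagree could then be discarded. Three binary attributes show that this can fail. Let $a_1,a_2,a_3\in\{\pm1\}$, and let $y=a_2$ when $a_1=1$ and $y=a_3$ otherwise. Then
$$y=\operatorname{sgn}\big((1+a_1)a_2+a_3\big)=\operatorname{sgn}\big(a_2+(1-a_1)a_3\big).$$
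Thus $a_1$ may be grouped with either $a_2$ or $a_3$. It must be grouped with one of them, because any sum of single-attribute scores has the same total on the two pairs
$$\text{positive: }(1,1,-1),\ (-1,-1,1);\qquad \text{negative: }(1,-1,1),\ (-1,1,-1). \tag{1}$$

We show that, for independent attributes, this ambiguity cannot accumulate over many subsets. Up to any prescribed loss of accuracy, it is removed by leaving a bounded number of subsets intact.

The paper has three parts. Sections 2–4 review earlier work and formulate the problem. Sections 5–7 develop a splitting procedure and prove its error bound. Sections 8 and 9 examine the limits of the bound and describe the family of all accurate decompositions.

## 2 Uniqueness in Other Decomposition Approaches

Work on feature decomposition has concentrated on search procedures and generalization bounds ([9], [12]). We know of no result comparing two accurate decompositions of the same problem.

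For function decomposition such results are classical. Ashenhurst [1] showed that overlapping disjoint decompositions of a switching function can be refined together (see also [2]). Gorman [7] proved a parallel theorem for separable preferences. Ashenhurst assumes exact decompositions in which each subset passes on a single bit. Gorman uses an entire continuous preference order, whereas a classifier reveals only its decision boundary.

The closest work is that of Bogdanov and Wang [4], who study the distance $\delta(Z)$ of a function on a product space from sums of functions of the subsets of $Z$. When $Z'$ has two subsets, they bound the distance for the common refinement by $2\delta(Z)+3\delta(Z')$. For the 2-norm they identify the problem with hypergraph partitioning. Their arguments require the sum itself to approximate the target. In our problem only the winning class is constrained, and two equally accurate models may have very different scores. As (1) shows, no inequality of their form holds for classification error.

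Our proof replaces one summand at a time, following Lindeberg and the invariance principle of [10], from which we also take the use of smoothed influences. Separating small summands from rare large ones goes back to Kolmogorov and Le Cam (see [8]). The new task is to make the replacement additive over a prescribed partition, while preserving its joint behavior with every classifier built on that partition.

## 3 Notation

- $A=\{a_1,\dots,a_n\}$ is the set of input attributes, each with a finite domain. The random instance $x$ has **independent** coordinates.
- $y\in\{1,\dots,c\}$ is the target attribute. Its conditional distribution given $x$ is arbitrary.
- $Z=\{G_1,\dots,G_\omega\}$ is a decomposition, that is, a family of mutually exclusive subsets of $A$. It need not be exhaustive.
- $H(Z)$ is the set of classifiers $h(x)=\arg\max_r S_r(x)$ with a score of the form $S=\theta+\sum_k g_k(x_{G_k})\in\mathbb R^c$. Ties are broken in a fixed order. For a given $h$, a small change of $\theta$ makes the coordinates of $S$ distinct everywhere.
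- $\varepsilon(Z)=\min_{h\in H(Z)}\Pr(h(x)\ne y)$.
- $Z\wedge_J Z'$ keeps the subsets $G_k$ with $k\in J$, and replaces every other $G_k$ by its nonempty intersections with the subsets of $Z'$. For $J=\emptyset$ this is the common refinement $Z\wedge Z'$.
- The *influence* of a subset is the expected total variation distance between the conditional distributions of $y$ before and after that subset is redrawn.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $c$.

We use two published facts.

**Fact 1** (Esseen [6]). *If the $X_k$ are independent real variables and the $X_k'$ are independent copies, then $\sum_kX_k$ falls in any given interval of length one with probability $O\big((\sum_k\mathbb E\min\{(X_k-X_k')^2,1\})^{-1/2}\big)$.*

**Fact 2** (Peres [11]; for arbitrary product distributions, Blais, O'Donnell and Wimmer [3]). *If each of the independent real variables $X_k$ is redrawn independently with probability $\gamma$, then for every $\theta$ the indicator $\mathbf 1[\sum_kX_k\ge\theta]$ changes with probability $O(\sqrt\gamma)$.*

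## 4 The Problem Formulation

Taking logarithms shows that $H(Z)$ consists of the Naive Bayesian combinations of complete oblivious trees on the subsets, with arbitrary positive probability vectors at the terminal nodes. Free terminal weights are also the setting of the generalization bound in [9]. Thus $\varepsilon(Z)$ is the least error that any inducer can reach with $Z$. The problem is the following:

*Given decompositions $Z$ and $Z'$, bound $\varepsilon(Z\wedge_JZ')$ in terms of $\varepsilon(Z)$ and $\varepsilon(Z')$, using a set $J$ whose size does not depend on the dimensionality of the problem.*

To allow for noisy targets we use a quantity smaller than $\varepsilon(Z')$. Let $\mu(Z')$ be the least expected total variation distance between the conditional distributions of $y$ and $h'(x)$ given $x$, where $h'$ is a *random* member of $H(Z')$ drawn independently of $(x,y)$. Clearly $\mu(Z')\le\varepsilon(Z')$.

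Moreover, $\mu(Z')=0$ whenever $\Pr(y=r\mid x)$ is proportional to $e^{S'_r(x)}$ for a score $S'$ over $Z'$. This follows by the standard device of adding independent Gumbel variables to the coordinates of $\theta$.

## 5 Splitting a Single Subset

Consider one subset, divided into independent parts $\xi=(\xi_1,\dots,\xi_q)$. Let its score $u(\xi)$ take values in a Euclidean space $V$, and put
$$v=\mathbb E\min\{|u|^2,1\}.$$
We construct a random substitute $\tilde u$ that is a sum of functions of the separate parts. If $v=0$, take $\tilde u=0$. Otherwise define
$$\mathcal E=\{|u|>1\},\qquad \eta=2v^{1/3},\qquad I_j=\mathbf 1[\Pr(\mathcal E\mid\xi_j)>\eta],\qquad N=\sum_{j=1}^qI_j .$$
When $I_j=1$, part $j$ by itself gives warning of a large score. The small and large scores that occur without warning are
$$t=u\,\mathbf 1[N=0,\ |u|\le1],\qquad b=u\,\mathbf 1[N=0,\ |u|>1].$$
Put $\ell_j=\mathbb E[t\mid\xi_j]-\mathbb Et$, $\ \ell=\mathbb Et+\sum_j\ell_j$ and $\rho=t-\ell$. Draw independent copies $\xi',\xi'',\xi'''$ of $\xi$, and set
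$$\tilde u(\xi)=\ell(\xi)+\rho(\xi')+b(\xi'')+\sum_{j=1}^q I_j\,u(\xi_j,\xi'''_{-j}). \tag{2}$$
In the last sum, every part except part $j$ is taken from $\xi'''$. Once the copies are fixed, $\tilde u$ is additive over the parts. We write $\tilde{\mathbb E}$ for expectation over the copies.

## 6 The Splitting Procedure

The input is a classifier $h\in H(Z)$ with a tie-free score $S$, a decomposition $Z'$, and a number $0<\delta\le1/2$. No labels are used. Put $L=\delta^{-8}$ and $w=\delta^{-3}$. For now, assume that both decompositions are exhaustive.

**Step 1: choose scales.** For classes $r\ne s$, let $X_k=g_{k,r}-g_{k,s}$, and consider the continuous function
$$\sigma\mapsto\sum_k\mathbb E\min\{(X_k-X_k')^2/\sigma^2,1\},\qquad\sigma>0.$$
If it takes the value $L$, let $\sigma_{rs}$ be such a point. Otherwise it is always below $L$, and we choose $\sigma_{rs}$ so small that $|S_r-S_s|>w\sigma_{rs}$ everywhere. Using Fact 1 in the first case, we have in both cases
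$$\Pr(|S_r-S_s|\le w\sigma_{rs})\lesssim w/\sqrt L=\delta. \tag{3}$$

**Step 2: center the scores.** Define $\Lambda z=((z_r-z_s)/\sigma_{rs})_{r\ne s}$ and $V=\Lambda\mathbb R^c$. Let $u_k=\Lambda(g_k-g_k^0)$, where $g_k^0$ is a value of $g_k$ that minimizes $v_k=\mathbb E\min\{|u_k|^2,1\}$. Then $\Lambda S=u_0+\sum_{k\ge1}u_k$ for a constant $u_0\in V$. Comparing $g_k^0$ with a random value of $g_k$ gives
$$\sum_kv_k\le c^2L. \tag{4}$$

**Step 3: select the subsets to keep.** Let $J=\{k:v_k>\delta^{37}\}$. Then $|J|\le c^2\delta^{-45}$, and $J$ does not depend on $Z'$.

**Step 4: split the other subsets.** For $k\in J$ put $\tilde u_k=u_k$. For $k\notin J$ apply (2), independently for each $k$, taking as parts the intersections of $G_k$ with the subsets of $Z'$. Apply a linear right inverse of $\Lambda$ to $u_0+\sum_{k\ge1}\tilde u_k$. This gives a random score $\tilde S$ and a random classifier $\tilde h\in H(Z\wedge_JZ')$.

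## 7 Error Bound for the Common Refinement

We use the orthogonal Hoeffding expansion $f=\sum_{U\subseteq A}f_U$ (see [5]). Here $f_U$ depends only on the attributes in $U$ and has mean zero in each of them.

Call $U\cap G_k$ the $k$-th *trace* of $U$, and let $d(U)$ be the number of nonempty traces. A set is *cut* if it meets at least two subsets of $Z'$. Let $E_k$, $P_k$ and $Q_k$ retain the terms whose $k$-th trace is, respectively, empty, nonempty but not cut, and cut. These three orthogonal projections sum to the identity.

Let $T$ be the averaging operator that redraws each $G_k$ independently with probability $\gamma$. It multiplies $f_U$ by $(1-\gamma)^{d(U)}$. Since $d(1-\gamma)^d\le1/\gamma$, the quantities
$$W_k(f)=\sum_{U\cap G_k\ne\emptyset}(1-\gamma)^{d(U)}\|f_U\|^2\quad\text{satisfy}\quad\sum_kW_k(f)\le\|f\|^2/\gamma. \tag{5}$$

Two lemmas precede the main theorem. The first shows that substitution (2) changes little outside the cut terms. The second shows that a classifier over $Z'$ can hardly detect changes in cut terms that are spread over many subsets.

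**Lemma 1.** *In the setting of Section 5, let $v>0$ and $w\ge1$. Let $\phi:V\to[0,1]$ have derivatives of order $i=1,2,3$ bounded by $O(w^{-i})$, and put $\Delta=\phi(u)-\tilde{\mathbb E}\phi(\tilde u)$. Let $P$ be the orthogonal projection onto sums of centered functions of single parts. Then*
$$|\mathbb E\Delta|\lesssim \frac v{w^3}+\frac{v^{7/6}}w+v^{4/3},\qquad \|P\Delta\|^2\lesssim \frac v{w^4}+v^{4/3}\log\frac ev,\qquad \|\Delta\|^2\lesssim v .$$

*Proof.* Put $\psi=\phi-\phi(0)$, so that $|\psi|\le1$ and $|\psi(z)|\lesssim\min\{|z|,1\}$.

*Warnings are rare.* Let $\beta=\mathbb EN$. We have $\Pr(\mathcal E)\le v$, $\ \mathbb EN(N-1)\le\beta^2$ and $\eta\beta\le\mathbb E[\mathbf 1_{\mathcal E}N]$. Cauchy–Schwarz gives $\eta^2\beta^2\le v(\beta+\beta^2)$, and hence $\beta\le v^{1/3}$. The inequality $\mathbf 1_{\mathcal E}N\le\mathbf 1_{\mathcal E}+N(N-1)$ now gives $2v^{1/3}\beta\le v+v^{1/3}\beta$. Therefore
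$$\beta\le v^{2/3}. \tag{6}$$

*Moments of the small part.* Let $\tilde t=\ell(\xi)+\rho(\xi')$. The coordinates of $\rho$ are orthogonal to constants and to functions of a single part. Thus $t$ and $\tilde t$ have the same mean and the same second moment matrix. Since $|t|\le1$ and $|\ell_j|\le2$, we have $\mathbb E|t|^4\le\mathbb E|t|^2\le v$ and
$$\mathbb E\Big|\sum_j\ell_j\Big|^4\le3\Big(\sum_j\mathbb E|\ell_j|^2\Big)^2+\sum_j\mathbb E|\ell_j|^4\le3v^2+4v .$$
It follows that the absolute moments of orders 2, 3 and 4 of both $t$ and $\tilde t$ are $O(v)$.

*Separating the summands.* Put $I_0=\mathbf 1[b(\xi'')\ne0]$ and $M=I_0+N$. The indicators are independent, so $\mathbb EM\le2v^{2/3}$ and $\mathbb EM(M-1)\le4v^{4/3}$. Define
$$X=\psi(\tilde u)-\psi(\tilde t)-\psi(b(\xi''))-\sum_{j\ge1}I_j\,\psi(u(\xi_j,\xi'''_{-j})).$$
If $M=0$ then $X=0$. If $M=1$ then $|X|\lesssim|\tilde t|/w$. If $M\ge2$ then $|X|\le2M$.

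For every $j\ge0$ we have $\mathbb E[I_j|\tilde t|^2]\le v\,\mathbb EI_j$. For $j=0$ this holds by independence. For $j\ge1$, the event $I_j=1$ forces $\mathbb E[t\mid\xi_j]=0$. On that event $\tilde t$ equals $\sum_{i\ne j}\ell_i+\rho(\xi')$, which is independent of $\xi_j$ and has second moment at most $v$. Consequently
$$\mathbb E|X|\lesssim v^{7/6}/w+v^{4/3},\qquad \mathbb EX^2\lesssim v^{4/3}.$$

Similarly, $\psi(u)=\psi(t)+\psi(b)+N\psi(u)+Y$, where $Y=-(N-1)_+\psi(u)$. By (6), both $\mathbb E|Y|$ and $\mathbb EY^2$ are at most $v^{4/3}$. We obtain $\Delta=\Delta_1+\Delta_2+\Delta_3+Y-\tilde{\mathbb E}X$, where
$$\Delta_1=\psi(t)-\tilde{\mathbb E}\psi(\tilde t),\qquad \Delta_2=\psi(b)-\mathbb E\psi(b),\qquad \Delta_3=\sum_{j\ge1}I_j\big(\psi(u)-\mathbb E[\psi(u)\mid\xi_j]\big).$$
The terms $Y$ and $\tilde{\mathbb E}X$ satisfy all three required bounds. We check the other terms in turn.

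*The term $\Delta_1$.* Clearly $\|\Delta_1\|^2\lesssim v$. Taylor's formula and the matching moments give $|\mathbb E\Delta_1|\lesssim v/w^3$. Since $\tilde{\mathbb E}\tilde t=\ell$, we also have
$$\Delta_1=\nabla\psi(0)\cdot\rho(\xi)+O\big(w^{-2}(|t|^2+\tilde{\mathbb E}|\tilde t|^2)\big).$$
As $P\rho=0$, this gives $\|P\Delta_1\|^2\lesssim v/w^4$.

*The term $\Delta_2$.* It has mean zero, and $\|\Delta_2\|^2\le v$. The quantity $|\mathbb E[\psi(b)\mid\xi_j]|$ vanishes if $I_j=1$ and is at most $\eta$ otherwise. Hence $\lambda=P\Delta_2$ is a sum of independent centered terms bounded by $2\eta$, with total variance at most $v\le\eta^2$. From $e^z\le1+z+z^2$ on $[-1,1]$ we get $\mathbb Ee^{|\lambda|/(2\eta)}\le3$. Using $z\le\log(1/v)+ve^z$, we conclude that
$$\|\lambda\|^2=\mathbb E[\psi(b)\lambda]\le\mathbb E[\mathbf 1_{\mathcal E}|\lambda|]\le2\eta v\,(\log(1/v)+3).$$

*The term $\Delta_3$.* Its $j$-th summand is bounded in absolute value by $I_j$ and has conditional mean zero given $\xi_j$. In particular $\mathbb E\Delta_3=0$. Let $\nu=\sum_j\nu_j(\xi_j)$ have centered terms and norm one. The $j$-th summand is orthogonal to $\nu_j$, and $\nu-\nu_j$ is independent of $I_j$. Hence $|\langle\Delta_3,\nu\rangle|\le\beta$, so $\|P\Delta_3\|^2\le v^{4/3}$. Finally, expanding the square gives
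$$\|\Delta_3\|^2\le\mathbb E[N\psi(u)^2]+\beta^2\le\mathbb E\psi(u)^2+2\beta^2\lesssim v.\qquad\square$$

**Lemma 2.** *Let $h'\in H(Z')$, let $f=\mathbf 1[h'=s]$ for a class $s$, and let $R\ge2$ be an integer. For any functions $D_1,\dots,D_\omega$,*
$$\Big|\sum_k\langle Tf,Q_kD_k\rangle\Big|\lesssim\frac{(\log R)^{c-1}}{\gamma}\max_k\|D_k\|+\Big(\frac1{\gamma R}\sum_k\|D_k\|^2\Big)^{1/2}.$$

*Proof.* Color the subsets of $Z'$ red or blue, independently and uniformly. For a coloring $\pi$, let $Q_k^\pi$ retain the terms whose $k$-th trace contains both colors. This happens with probability at least $1/2$ for a cut trace, and never for any other trace. Dividing the terms of $Q_kD_k$ by these probabilities gives a function $D_k^*$ with
$$Q_kD_k=\mathbb E_\pi Q_k^\pi D_k^*,\qquad\|D_k^*\|\le2\|D_k\|.$$
It therefore suffices to bound $\sum_k\|Q_k^\pi Tf\|\,\|D_k\|$ for a fixed $\pi$.

The function $f$ is a product of $c-1$ indicators $\mathbf 1[B>B']$, where $B$ depends on the red attributes and $B'$ on the blue ones. Let $F$ be the distribution function of $B$. Replace the indicator by $\mathbf 1[i>i']$, where $i=\lfloor RF(B)\rfloor$ and $i'=\lfloor RF(B')\rfloor$. The two differ only if $B>B'$ and $F(B)-F(B')<1/R$. Given $B'$, this has probability at most $1/R$.

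We now use the usual expansion of a comparison. The indicator $\mathbf 1[i>i']$ is a sum over $O(\log R)$ binary positions. Each term states that $i$ has digit 1, that $i'$ has digit 0, and that their strings $p,p'$ of higher digits agree. The last condition has indicator $\mathbb E_\zeta[\zeta(p)\zeta(p')]$, where $\zeta$ assigns independent uniform signs to strings.

Multiplying out, we obtain $f=f_0+f_1$ with $\|f_1\|^2\le c/R$. Here $f_0$ is a linear combination of products $\alpha\alpha'$, with $\alpha$ red, $\alpha'$ blue and $|\alpha|,|\alpha'|\le1$. The absolute values of its coefficients sum to $O((\log R)^{c-1})$.

For a red set $U$ and a blue set $U'$ we have $(\alpha\alpha')_{U\cup U'}=\alpha_U\alpha'_{U'}$ and $2d(U\cup U')\ge d(U)+d(U')$. Thus
$$\|Q_k^\pi T(\alpha\alpha')\|^2\le W_k(\alpha)\,W_k(\alpha').$$
By (5) and Cauchy–Schwarz, $\sum_k\|Q_k^\pi T(\alpha\alpha')\|\le1/\gamma$. So $f_0$ contributes the first term of the bound. Also by (5), $\sum_k\|Q_k^\pi Tf_1\|^2\le c/(\gamma R)$, so $f_1$ contributes the second. $\square$

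The main theorem states that splitting nearly preserves the confusion matrix against every classifier over $Z'$.

**Theorem 1.** *For every $h\in H(Z)$ and every integer $K\ge1$ there is a set $J$ with $|J|\le K$ and the following property. For every decomposition $Z'$ there is a random $\tilde h\in H(Z\wedge_JZ')$, drawn independently of $(x,y)$, such that for all $h'\in H(Z')$ and all classes $r,s$,*
$$\big|\Pr(\tilde h=r,\ h'=s)-\Pr(h=r,\ h'=s)\big|\lesssim K^{-1/45}.$$

*Proof.* We may assume that both decompositions are exhaustive. Indeed, add the omitted attributes to each as one more subset with zero score. The extra subset of $Z$ lies outside $J$ and retains its zero score. In $\tilde h$, replace the attributes of the extra subset of $Z'$ by an independent copy. Since $h'$ ignores them, the joint distribution of $\tilde h(x)$ and $h'(x)$ is unchanged.

Let $\delta=(c^2/K)^{1/45}$. The claim is trivial if $\delta>1/2$. Otherwise run the procedure of Section 6, and put $\gamma=\delta^2$ and $f=\mathbf 1[h'=s]$.

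Fix a smooth distribution function $\chi$ with $\chi(0)=0$ and $\chi(1)=1$. For $z\in V$ let $\Phi(z)=\prod_{r'\ne r}\chi(z_{rr'}/w)$, and define
$$F_k=\tilde{\mathbb E}\,\Phi\Big(u_0+\sum_{1\le i\le k}\tilde u_i+\sum_{i>k}u_i\Big),\qquad D_k=F_{k-1}-F_k .$$
If $\Phi(\Lambda\tilde S)>0$, then $\tilde h=r$. Together with (3), this gives
$$\Pr(\tilde h=r,h'=s)\ge\langle f,F_\omega\rangle,\qquad\langle f,F_0\rangle\ge\Pr(h=r,h'=s)-O(\delta). \tag{7}$$

Each $F_k$ is an average of products of $c-1$ threshold indicators of sums over $Z$. Fact 2 therefore gives $\mathbb E|F_k-TF_k|\lesssim\delta$. Applying this for $k=0$ and $k=\omega$, we get
$$\langle f,F_0-F_\omega\rangle=\sum_k\langle Tf,E_kD_k\rangle+\sum_k\langle Tf,P_kD_k\rangle+\sum_k\langle Tf,Q_kD_k\rangle+O(\delta). \tag{8}$$

For $k\in J$ we have $D_k=0$. For $k\notin J$, fix the attributes outside $G_k$. Then $D_k$ is an average of functions $\Delta$ as in Lemma 1, each with $\phi$ a translate of $\Phi$. The operators $E_k$ and $P_k$ act as the $\mathbb E$ and $P$ of that lemma. Using convexity, (4) and $v_k\le\delta^{37}$, we obtain
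$$\sum_k\|E_kD_k\|_\infty\lesssim L\big(\delta^9+\delta^{3+37/6}+\delta^{37/3}\big)\lesssim\delta,\qquad\sum_k\|P_kD_k\|^2\lesssim L\delta^{12}=\delta^4,$$
$$\sum_k\|D_k\|^2\lesssim\delta^{-8},\qquad\max_k\|D_k\|\lesssim\delta^{18}. \tag{9}$$

The first sum in (8) is $O(\delta)$ because $|Tf|\le1$. By (5), $\sum_k\|P_kTf\|^2\le\delta^{-2}$, so Cauchy–Schwarz makes the second sum $O(\delta)$. The third sum is $O(\delta)$ by (9) and Lemma 2 with $R=\lceil\delta^{-12}\rceil$.

Now (7) gives $\Pr(\tilde h=r,h'=s)\ge\Pr(h=r,h'=s)-O(\delta)$ for all $r,s$. Both confusion matrices sum to one, so the reverse inequalities follow. $\square$

**Theorem 2.** *For every decomposition $Z$ and every integer $K\ge1$ there is a set $J$ with $|J|\le K$ such that, for every $Z'$,*
$$\varepsilon(Z\wedge_JZ')\le\varepsilon(Z)+2\mu(Z')+O(K^{-1/45}).$$
*If every subset of $Z$ has influence at most $\tau\in(0,1]$, then no subset has to be kept:*
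$$\varepsilon(Z\wedge Z')\le\varepsilon(Z)+2\mu(Z')+O(\tau^{1/46}).$$
*In particular, both bounds hold with $\varepsilon(Z')$ in place of $\mu(Z')$.*

*Proof.* Apply Theorem 1 to an optimal $h\in H(Z)$. Let $h'$ be an independent random classifier attaining $\mu=\mu(Z')$. Exchanging $y$ and $h'$ changes the probability of agreement with $h$, or with $\tilde h$, by at most $\mu$. Hence
$$\Pr(\tilde h=y)\ge\Pr(\tilde h=h')-\mu\ge\Pr(h=h')-\mu-O(K^{-1/45})\ge\Pr(h=y)-2\mu-O(K^{-1/45}).$$
Some realization of $\tilde h$ is at least as accurate as the average, which proves the first bound.

For the second bound, give this realization independently redrawn values of the kept subsets. By the triangle inequality, its accuracy falls by at most $K\tau$. Once the redrawn values are fixed, the classifier belongs to $H(Z\wedge Z')$. Take $K=\lceil\tau^{-45/46}\rceil$. $\square$

Suppose, for instance, that a Naive Bayesian combination over $Z'$ gives the true class probabilities, so that $\mu(Z')=0$. Then *every* decomposition $Z$, however inaccurate, can have all but $K$ of its subsets split along $Z'$ at a cost of $O(K^{-1/45})$.

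## 8 Evaluation of the Bound on Three Classification Problems

All three problems have two classes.

**The remainder cannot be smaller than order $1/K$.** Let $m=2K$, and take independent attributes $a_i,b_i,b_i'$ for $i\le m$. Each $a_i$ is a uniform sign. Each of $b_i,b_i'$ takes the values $\pm1$ with probability $1/(2m)$ each, and is zero otherwise. The integers
$$3(b_i+b_i')+a_ib_i\qquad\text{and}\qquad3(b_i+b_i')-a_ib_i'$$
have the same sign, vanish together, and are at most 7 in absolute value. Their sums over $i$ with weights $8^{-i}$ therefore have the same sign. Call it $y$, counting zero as positive.

Let $Z$ consist of the sets $\{a_i,b_i\},\{b_i'\}$, and let $Z'$ consist of the sets $\{a_i,b_i'\},\{b_i\}$. Then $\varepsilon(Z)=\varepsilon(Z')=0$.

If $|J|\le K$, at least $K$ triples are split into singletons in $Z\wedge_JZ'$. Consider one such triple. With probability $(1-1/m)^{2m-2}\ge e^{-2}$, all the other $b_j,b_j'$ vanish. On this event, for any values of the other $a_j$, one of the four instances (1) is misclassified. Each of them has probability $1/(8m^2)$. The resulting events are disjoint for different triples, so
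$$\varepsilon(Z\wedge_JZ')\ge\frac1{32e^2K}.$$

**Neither coefficient can be lowered.** Let $y=b\vee a_1\vee\dots\vee a_m$, with independent Boolean attributes. The $a_i$ are identically distributed, and their disjunction holds with probability $p<1/2$. Choose $\Pr(b=1)$ so that $\Pr(y=1)=1/2$. For $Z=\{\{a_1\},\dots,\{a_m\}\}$ and $Z'=\{\{b\}\}$, we have
$$\varepsilon(Z)\le\tfrac12-p,\qquad\varepsilon(Z')\le\frac p{2-2p}.$$

A classifier over $Z\wedge_JZ'$ reads at most $K$ of the $a_i$. As $m\to\infty$, these are all zero with probability tending to one, so $\varepsilon(Z\wedge_JZ')\to1/2$. A general bound $\lambda\varepsilon(Z)+\lambda'\varepsilon(Z')$ with nonnegative coefficients, plus a remainder vanishing as $K\to\infty$, thus requires
$$\tfrac12\le\lambda\big(\tfrac12-p\big)+\frac{\lambda'p}{2-2p}.$$
Letting $p\to0$ shows that $\lambda\ge1$, and that $\lambda'\ge2$ when $\lambda=1$.

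**Independence cannot be dropped.** Let $y=zz'$ for two hidden independent uniform signs. Given these signs, let $a_1,\dots,a_m,b_1,\dots,b_m$ be independent signs, with means $m^{-1/5}z$ for the $a_i$ and $m^{-1/5}z'$ for the $b_i$. Let $Z$ pair $a_i$ with $b_i$, and let $Z'$ pair $a_i$ with $b_{i+1}$ cyclically. Chebyshev's inequality for $\sum a_ib_i$ and $\sum a_ib_{i+1}$ gives $\varepsilon(Z),\varepsilon(Z')\le m^{-1/5}$.

Replacing the attributes of $K$ kept pairs by independent uniform signs changes the joint distribution by at most $Km^{-1/5}$ in total variation. With those signs fixed, a classifier over $Z\wedge_JZ'$ is a threshold of a sum $\alpha(a)+\alpha'(b)$. Independently draw one vector $a$ for each value of $z$ and one vector $b$ for each value of $z'$. The two positive combinations have the same total score as the two negative ones, so one of the four is misclassified. Hence
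$$\varepsilon(Z\wedge_JZ')\ge\tfrac14-Km^{-1/5}.$$

## 9 The Link between Accurate Decompositions and Hypergraph Cuts

Theorem 2 compares two decompositions at a time. When no subset is influential, all accurate decompositions can be described at once. In this section the attributes are again independent, and decompositions are exhaustive.

Let $y=h(x)\in\{\pm1\}$ with $h\in H(Z)$. Draw a set $U$ with probability $\|h_U\|^2$. Let $\Gamma$ be a uniformly chosen nonempty trace of $U$, with $\Gamma=\emptyset$ if $U=\emptyset$. The distribution of $\Gamma$ is a weighted hypergraph on the attributes. Put
$$\operatorname{cut}(Z')=\Pr(\Gamma\text{ is cut by }Z').$$

**Theorem 3.** *If every subset of $Z$ has influence at most $\tau\in(0,1]$, then for every $Z'$,*
$$\tfrac14\operatorname{cut}(Z')-O(\tau^{1/7})\ \le\ \varepsilon(Z')\ \le\ O\big(\operatorname{cut}(Z')^{1/12}+\tau^{1/46}\big).$$
*If $Z'$ also has zero error and influences at most $\tau$, then the hypergraphs obtained from $Z$ and from $Z'$ differ by $O(\tau^{1/21})$ in total variation.*

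*Proof.* Let $m(U)$ be the number of cut traces of $U$, and write
$$\kappa=\operatorname{cut}(Z')=\sum_{U\ne\emptyset}\frac{m(U)}{d(U)}\|h_U\|^2 .$$

We begin with the upper bound. Put $\delta=\max\{\kappa^{1/12},\tau^{1/46}\}$, which we may assume is at most $1/2$. Repeat the proof of Theorem 1 with $f=\mathbf 1[h=r]$. The assumption $h'\in H(Z')$ was used only for the third sum in (8). In its place we use
$$\sum_k\|Q_kTf\|^2\le\sum_Um(U)(1-\gamma)^{d(U)}\|h_U\|^2\le\kappa/\gamma .$$
By (9), that sum is $O(\delta^{-5}\sqrt\kappa)=O(\delta)$. Summing over $r$ gives $\Pr(\tilde h\ne h)\lesssim\delta$. Redrawing the kept subsets costs a further $O(\delta^{-45}\tau)=O(\delta)$, and leaves a classifier in $H(Z\wedge Z')\subseteq H(Z')$.

For the lower bound, define instead $D_k=Q_k\sum_{U\ne\emptyset}h_U/d(U)$ and $D=\sum_kD_k$. Then
$$\|D\|^2\le\kappa,\qquad\sum_k\|D_k\|^2\le1,\qquad\|D_k\|^2\le\|h-E_kh\|^2\le2\tau .$$
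Take $\gamma=\tau^{1/3}$ and an optimal $h'\in H(Z')$. By Fact 2,
$$\kappa-\langle Th,D\rangle\le\langle h,h-Th\rangle\lesssim\tau^{1/6}.$$
Since $\|h-h'\|^2=4\varepsilon(Z')$,
$$\langle T(h-h'),D\rangle\le2\varepsilon(Z')+\kappa/2 .$$
Lemma 2, applied to both classes with $R=\lceil2/\tau\rceil$, gives $|\langle Th',D\rangle|\lesssim\tau^{1/6}\log(2/\tau)$. Adding the three estimates yields $\kappa\le4\varepsilon(Z')+O(\tau^{1/7})$.

For the last statement we now have $\kappa\lesssim\tau^{1/7}$. For $q\ge1$, Fact 2 with $\gamma=1/q$ gives $\mathbb E[1-(1-1/q)^{d(U)}]\lesssim q^{-1/2}$, and hence $\Pr(d(U)>q)\lesssim q^{-1/2}$. Taking $q=\tau^{-2/21}$,
$$\Pr(m(U)\ge1)\le q\kappa+O(q^{-1/2})\lesssim\tau^{1/21}.$$
The same holds with $Z$ and $Z'$ exchanged. Outside these two events, $Z$ and $Z'$ partition $U$ identically, so the two random traces can be chosen equal. $\square$

## 10 Summary and Future Work

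For independent attributes, two accurate feature decompositions have an accurate common refinement once a bounded number of subsets is left intact. The refined classifier is obtained from the original one without labeled data. When a two-class concept decomposes into subsets of small influence, it determines one weighted hypergraph up to a small error. Its accurate decompositions are those that cut little of that weight.

Two matters remain open. We have shown only that the best exponent of $K$ in Theorem 2 lies between $1/45$ and $1$, and our bound is not numerically useful for small problems. Also, the theorems concern the best terminal probabilities for each decomposition. They do not say whether a similar inequality holds when each tree must report the class frequencies of its own subset.
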